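\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Path}{\mathsf P}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dv}{div}

\title{Path Sums for the Error Analysis of Model-Free\\ Policy-Gradient Mean-Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bias and mean-square error bounds for Transport REINFORCE, the policy-gradient method for mean-field control of Jamal, Mekkaoui, Hafsi and Pham. The original proof follows the errors through a random recursion for the population sensitivities. We solve that recursion instead. The gradient and its estimator are then values of one polynomial, evaluated at partial derivatives and at sample means respectively. No monomial uses the same batch twice, so the analysis reduces to the error of a sample mean. A divergence identity in logit coordinates replaces the analysis at the boundary of the simplex. The proof covers finite and continuous state spaces under the original hypotheses. In the finite case it gives more: the bias bound does not depend on the auxiliary sample size.
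\end{abstract}

\section{Introduction}

This paper concerns the accuracy of a simulated policy gradient in finite-horizon mean-field control. A change of policy moves the population law, which feeds back into actions, transitions and rewards. This feedback has to be estimated from samples alone.

The score estimator of \citet{williams} captures only the direct effect of the policy. \citet{meunier} recover the feedback in finite state spaces by adding noise to the logits of an exactly known population law. \citet{jamal}, cited below as JMHP, introduce Transport REINFORCE, which randomizes a particle approximation of the law and also applies in continuous state spaces. Their main result bounds the bias and mean-square error of this estimator (JMHP, Theorems~3.5 and~3.13). We know of no other proof of it.

Two obstacles account for much of the finite-state proof. First, the sensitivity estimate at each time enters the scores at all later times. Its error affects both their conditional mean and their conditional variance, so errors and second moments are propagated together. Second, the randomized law has a moving support, and integration by parts is justified by a study of its density at the boundary of the simplex.

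We avoid both. Once the earlier sensitivities are taken outside the batch averages, the estimator solves a triangular linear system with independent rows. The solution is a sum over paths, and the factors along each path are independent. We also integrate by parts in logit coordinates, where there is no boundary.

The tools are known. \citet[Section~3.1 and Remark~3.1]{meunier} already describe the sensitivities by a triangular system, and use independent batches to reduce bias. The path form of the chain rule is due to \citet{bauer}, and \citet{oktay} combine it with independent random factors to obtain unbiased gradients. Bounds for products of estimated Jacobians are standard in compositional optimization \citep{zhang,jiang}. \citet{shi} treat Stein operators on the simplex through logit coordinates. What we add is the observation that these tools make the coupled error recursion and the boundary analysis unnecessary.

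The paper makes three contributions.
\begin{itemize}[nosep]
\item We derive both error theorems of JMHP from one elementary lemma on products of independent matrices. No result of JMHP is used in the proofs.
\item In finite state spaces, we remove the term $1/(\eta\sqrt n)$ and the condition $n\eta^2\ge1$ from the bias bound. We also lower the decay exponent required of the randomizer from $\beta>N$ to $\beta>1$.
\item Under higher moments of the scores, the same proof bounds the mean-square error of the shared-batch estimator, which JMHP use in their experiments but do not cover in their theorem.
\end{itemize}

\section{Background}

Fix a horizon $T\ge1$, state and action spaces $\mathcal X$ and $\mathcal A$, an initial law $\mu_0$, transition kernels $P_t$ and rewards $r_t,g$. The policy $\pi_t^\theta$ has a density $p_t^\theta>0$ with respect to a probability measure $\nu_A$, and $\theta$ ranges over a compact set $\Theta\subset\R^{d_\theta}$. A \emph{rollout along} the laws $m_1,\dots,m_T$, with $m_0=\mu_0$, is the chain
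\begin{equation}\label{eq:rollout}
X_0\sim\mu_0,\qquad \alpha_t\sim\pi_t^\theta(\cdot\mid X_t,m_t),\qquad X_{t+1}\sim P_t(\cdot\mid X_t,m_t,\alpha_t).
\end{equation}
Its return and its cumulative policy scores are
\[
\Rc=\sum_{t=0}^{T-1}r_t(X_t,m_t,\alpha_t)+g(X_T,m_T),\qquad
S_t=\sum_{0\le s<\min(t,T)}\nabla_\theta\log p_s^\theta(\alpha_s\mid X_s,m_s),
\]
where $\nabla_\theta$ acts on the superscript only. Choosing $m_t$ to be the law of $X_t$ at each step defines the population flow $(\mu_t^\theta)$. The objective $J(\theta)$ is the expected return along this flow. The $M$-particle system consists of $M$ copies of~\eqref{eq:rollout} with independent noises, in which $m_t$ is replaced by their empirical law for every $t\ge0$.

Transport REINFORCE first estimates the flow from $M$ particles, and its derivative in $\theta$ from $n$ auxiliary samples at a scale $\eta$. This is the offline stage. The online stage then averages $B$ fresh independent rollouts, each along a random perturbation of size $\lambda$ of the estimated flow. Throughout, $C$ denotes a constant independent of $\theta,\lambda,\eta,B,M,n$. Appendix~\ref{app:formulation} fixes the notation, and Appendix~\ref{app:proofs} contains the assumptions and proofs.

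\section{Path-sum representation}

An \emph{array} is a family of matrices $A_{ts}\in\R^{d_t\times d_s}$, $0\le s<t\le L$. Its \emph{row} $t$ is $(A_{ts})_{s<t}$. By successive substitution, the system
\begin{equation}\label{eq:triangular}
D_t=A_{t0}+\sum_{s=1}^{t-1}A_{ts}D_s,\qquad 1\le t\le L,
\end{equation}
gives $D_L=\Path(A)$, where
\[
\Path(A):=\sum_{k=1}^L\ \sum_{0=t_0<t_1<\dots<t_k=L}A_{t_kt_{k-1}}\cdots A_{t_1t_0}.
\]

\begin{Lemma}[Path sums with independent rows]\label{lem:path}
Let $A$ be a deterministic array with $\|A_{ts}\|\le b$, where $b\ge1$. Let $\widehat A$ be a random array with independent rows and $\|\widehat A_{ts}-A_{ts}\|_{L^2}\le\varepsilon_t<\infty$. Then
\[
\E\,\Path(\widehat A)=\Path(\E\widehat A),\qquad
\|\Path(\widehat A)-\Path(A)\|_{L^2}\le(2b)^L\sum_{t=1}^L\varepsilon_t\prod_{s=1}^{t-1}(1+\varepsilon_s).
\]
\end{Lemma}

Entries in the same row may be dependent, and $\widehat A$ may be deterministic. If $\varepsilon_1,\dots,\varepsilon_{L-1}$ are bounded, the error is $O(\sum_t\varepsilon_t)$, whatever the size of $\varepsilon_L$.

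\subsection{Finite-state space}\label{sec:finite}

Let $\mathcal X=\{1,\dots,N\}$, $N\ge2$. We identify a law $q$ with its first $N-1$ weights, which range over a closed simplex $\Zc_N\subset\R^{N-1}$, and write $q_N=1-\sum_{i<N}q_i$. Let $z^\theta,\widehat z\in\Zc_N^T$ be the population flow and the empirical flow of $M$ particles at times $1,\dots,T$.

\paragraph{Perturbation and score.}
Let $U_1,\dots,U_T$ be independent with density $\rho$ on $\R^{N-1}$. Set $Q_s=\varphi(U_s)$, where $\varphi(u)_i=e^{u_i}/(1+\sum_{j<N}e^{u_j})$. A rollout \emph{at scale $\kappa$ around} $c\in\Zc_N^T$ draws its own $Q=(Q_s)_s$ and runs along $(1-\kappa)c+\kappa Q$. The score $H=(H_k)_{k<N}$ of JMHP is
\begin{equation}\label{eq:H}
H_k(q)=\frac{\partial_k\log\rho(u)-1}{q_k}+\frac{1+\sum_{j<N}\partial_j\log\rho(u)}{q_N},\qquad q=\varphi(u).
\end{equation}

\paragraph{The estimator as a path sum.}
We count the online stage as batch $T+1$, and set
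\[
(Y_t,\kappa_t,n_t)=\big((\mathbf 1_{\{X_t=k\}})_{k<N},\,\eta,\,n\big)\quad(1\le t\le T),\qquad
(Y_{T+1},\kappa_{T+1},n_{T+1})=(\Rc,\lambda,B).
\]
Batch $t$ consists of $n_t$ rollouts at scale $\kappa_t$ around $\widehat z$, stopped at time $\min(t,T)$. Given $\widehat z$, all rollouts are independent. Write $\langle\cdot\rangle_t$ for the average over batch $t$. The sensitivity and gradient estimators of JMHP are
\begin{equation}\label{eq:estimator}
\widehat D_t=\Big\langle Y_t\Big(S_t-\frac{1-\kappa_t}{\kappa_t}\sum_{s=1}^{t-1}\widehat D_s^\top H(Q_s)\Big)^{\!\top}\Big\rangle_t,\qquad
\widehat G=\widehat D_{T+1}^\top.
\end{equation}
The matrix $\widehat D_s$ is common to the whole batch and can be taken outside the average. Thus~\eqref{eq:estimator} is the system~\eqref{eq:triangular}, with $L=T+1$ and entries
\begin{equation}\label{eq:Ahat}
\widehat A_{t0}=\langle Y_tS_t^\top\rangle_t,\qquad
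\widehat A_{ts}=-\frac{1-\kappa_t}{\kappa_t}\,\langle Y_tH(Q_s)^\top\rangle_t\quad(1\le s<t).
\end{equation}
Hence $\widehat G^\top=\Path(\widehat A)$. Row $t$ involves batch $t$ only, so the rows are independent given $\widehat z$.

\paragraph{The gradient as a path sum.}
Let $f_t(\theta,z)$ be the mean of $Y_t$ for a rollout along a fixed $z\in\Zc_N^T$. It depends only on $\theta,z_1,\dots,z_{t-1}$, and by definition of the population flow
\begin{equation}\label{eq:flow}
z_t^\theta=f_t(\theta,z^\theta)\quad(1\le t\le T),\qquad J(\theta)=f_{T+1}(\theta,z^\theta).
\end{equation}
Let $\partial_0f_t$ and $\partial_sf_t$ be its Jacobians in $\theta$ and in $z_s$, and set $A_{ts}=\partial_sf_t(\theta,z^\theta)$ for $0\le s<t$. We write $\E_c$ for expectation when the batches are run around $c$.

\begin{Proposition}[Entrywise errors]\label{prop:entries}
Under Assumptions~\ref{ass:model} and~\ref{ass:scores}, $\nabla J(\theta)^\top=\Path(A)$ and $\|A_{ts}\|\le C$. Moreover, uniformly in $c\in\Zc_N^T$,
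\begin{equation}\label{eq:entries}
\|\E_c\widehat A_{ts}-A_{ts}\|\le C\big(\kappa_t+\|c-z^\theta\|\big),\qquad
\E_c\|\widehat A_{ts}-\E_c\widehat A_{ts}\|^2\le\frac{C}{n_t\kappa_t^2}.
\end{equation}
\end{Proposition}

\begin{Theorem}[Bias and mean-square error]\label{thm:finite}
Under Assumptions~\ref{ass:model} and~\ref{ass:scores}, for all $\theta\in\Theta$, $\lambda,\eta\in(0,1)$ and $B,M,n\ge1$,
\begin{equation}\label{eq:bias}
\|\E\widehat G-\nabla J(\theta)\|\le C\Big(\lambda+\eta+\frac1{\sqrt M}\Big).
\end{equation}
If also $n\eta^2\ge1$, then
\begin{equation}\label{eq:mse}
\E\|\widehat G-\nabla J(\theta)\|^2\le C\Big(\lambda^2+\eta^2+\frac1M+\frac1{B\lambda^2}+\frac1{n\eta^2}\Big).
\end{equation}
\end{Theorem}

This contains Theorem~3.5 of JMHP, whose bias bound has the additional term $1/(\eta\sqrt n)$. Their gradient consistency and representation results (JMHP, Theorems~3.2 and~3.4) are by-products. Let $J^\lambda(\theta)$ be the expected return at scale $\lambda$ around $z^\theta$.

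\begin{Corollary}[Consistency and representation]\label{cor:representation}
Under the same assumptions, $|J^\lambda-J|+\|\nabla J^\lambda-\nabla J\|\le C\lambda$ on $\Theta$. With $D_s^\theta=\partial_\theta z_s^\theta$, a rollout at scale $\lambda$ around $z^\theta$ satisfies
\[
\nabla J^\lambda(\theta)=\E\Big[\Rc\Big(S_T-\frac{1-\lambda}{\lambda}\sum_{s=1}^T(D_s^\theta)^\top H(Q_s)\Big)\Big].
\]
\end{Corollary}

\begin{Corollary}[Shared auxiliary batch]\label{cor:shared}
Suppose in addition that Assumption~\ref{ass:scores}(2) holds for moments of order $2T+2$. Then, for $n\eta^2\ge1$, the bound~\eqref{eq:mse} remains true when a single batch of $n$ rollouts of length $T$ serves for all $t\le T$.
\end{Corollary}

\subsection{Continuous-state space}\label{sec:continuous}

\paragraph{Mixture coordinates.}
Let $\mathcal X=\R^d$ and fix $K\ge1$. A point $z=(p,m,\Sigma)$, with positive weights summing to one and positive-definite covariances, stands for the law $\sum_{j\le K}p_j\mathcal N(m_j,\Sigma_j)$. In their free coordinates these points form an open set $\widetilde\Zc_K$. A fixed encoder assigns coordinates $z_t^\theta$ to $\mu_t^\theta$. Let $F_K(\theta,z)$ be the expected return along $z\in\widetilde\Zc_K^T$. The projected objective is $J_K(\theta)=F_K(\theta,z^\theta)$.

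\paragraph{Perturbation and estimator.}
Take i.i.d.\ randomizers $(Q_t,\xi_t,\Xi_t)$, each consisting of a positive probability vector of length $K$, of $K$ vectors, and of $K$ symmetric matrices. A flow $c$, with $c_t=(p,m,\Sigma)$, is perturbed to
\[
Z_t(c)=\Big((1-\lambda)p+\lambda Q_t,\ (1-\lambda)m+\lambda\xi_t,\
\big(\Sigma_j^{1/2}((1-\lambda)I+\lambda\Xi_{j,t})^2\Sigma_j^{1/2}\big)_{j\le K}\Big).
\]
Let $S^\lambda$ be the vector that stacks the scores of the densities of $Z_t(c)$ with respect to $c_t$. Its explicit form will not be needed.

The offline stage fits coordinates $\widehat z$ to $M$ particles. It also fits coordinates $\widehat z^{\,\theta\pm\eta e_i}$ to systems of $n_0=n/(2d_\theta)$ particles at the shifted parameters. Then
\[
\widehat De_i=\frac{\widehat z^{\,\theta+\eta e_i}-\widehat z^{\,\theta-\eta e_i}}{2\eta},\qquad
\widehat G=\big\langle\Rc\,(S_T+\widehat D^\top S^\lambda)\big\rangle,
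\]
where the average is over $B$ rollouts along fresh draws of $Z(\widehat z)$, independent given the offline stage. This is a path sum with $L=2$. Let $a_k$ be the accuracy of a fit from $k$ particles, as in Assumption~\ref{ass:continuous}.

\begin{Theorem}[Bias and mean-square error]\label{thm:continuous}
Under Assumption~\ref{ass:continuous}, for $\theta\in\Theta$, $0<\lambda\le\lambda_0$ and $0<\eta\le\eta_0$ with $a_{n_0}\le\eta$,
\begin{align*}
\|\E\widehat G-\nabla J_K(\theta)\|&\le C\Big(\lambda+a_M+\eta^2+\frac{a_{n_0}}\eta\Big),\\
\E\|\widehat G-\nabla J_K(\theta)\|^2&\le C\Big(\lambda^2+a_M^2+\eta^4+\frac{a_{n_0}^2}{\eta^2}+\frac1{B\lambda^2}\Big).
\end{align*}
\end{Theorem}

This is Theorem~3.13 of JMHP.

\section{Comparison with the original proof}

The saving comes from estimating the entries~\eqref{eq:Ahat} rather than the sensitivities~\eqref{eq:estimator}. An entry contains no earlier sensitivity, so its bias and variance can be read off directly. Table~\ref{tab:comparison} lists the steps that are no longer needed.

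\begin{table}[ht]
\centering\small
\caption{Steps of the finite-state proof in JMHP and their replacements.}\label{tab:comparison}
\begin{tabular}{p{0.56\textwidth}p{0.36\textwidth}}
\toprule
JMHP, Appendix B.2 & Here\\
\midrule
Stability of the conditional mean in the sensitivities; filtration of the batches; conditional variances with random coefficients; coupled recursion for the errors and second moments of $\widehat D_t$ & One telescoping product (Lemma~\ref{lem:path})\\\addlinespace
Separate variance analysis of the online stage & The row $t=T+1$\\\addlinespace
Boundary limits of the simplex density and its gradient; $C^1$ extension by zero; integration over slices of the simplex & One divergence on $\R^{N-1}$ (Lemma~\ref{lem:stein})\\\addlinespace
Recursive bounds on the exact sensitivities and on the derivatives of the state laws & The integral~\eqref{eq:integral} and the formula $\nabla J^\top=\Path(A)$\\
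\bottomrule
\end{tabular}
\end{table}

From JMHP we keep the device of freezing the population flow and the use of a Stein identity. We also keep three short computations: the particle estimate, the expansion of the perturbed covariances, and the error of a centered difference. All are proved below. The gain is smaller in continuous state spaces, where there is no sensitivity recursion. There Lemma~\ref{lem:path} replaces the stability analysis of the conditional mean and the final assembly of the errors.

\section{Conclusion}

Transport REINFORCE evaluates the chain rule at independently estimated rows of partial derivatives, and its error bounds follow from those of the entries. In finite state spaces, the fresh auxiliary batches add variance, but their size has no effect on the bias.

Our constants grow exponentially with $T$. As in JMHP, the continuous-state theorem concerns $J_K$, and it takes the score identities and the fitting accuracy as hypotheses. The Wasserstein and projection estimates of JMHP for the objective play no role in the error theorems, and we have not revisited them.

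\appendix

\section{Problem formulation}\label{app:formulation}

\paragraph{Notations.}
The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on matrices, hence submultiplicative. We write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$ and $\|u\|_1=\sum_i|u_i|$. The $e_i$ are the standard basis vectors, and $\mathbf 1$ is their sum. Policies are defined on an open set $\Theta^\circ\supset\Theta$, and $\mu_0$ does not depend on $\theta$.

\paragraph{Derivatives on the simplex.}
A continuous function of $\theta$ and of points of $\Zc_N$ is called $C^1$ if it is $C^1$ in the interior and its derivatives extend continuously to the boundary. Since $\Zc_N$ is convex, the fundamental theorem of calculus along segments extends to the boundary by continuity. The chain rule therefore holds there too.

\section{Proofs}\label{app:proofs}

\subsection{Path sums}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Fix a path $0=t_0<\dots<t_k=L$. Write $A^j=A_{t_jt_{j-1}}$ and $\widehat A^j=\widehat A_{t_jt_{j-1}}$. The matrices $\widehat A^j$ lie in distinct rows, so they are independent, and the mean of their product is the product of their means. This proves the first claim. For the second,
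\[
\widehat A^k\cdots\widehat A^1-A^k\cdots A^1
=\sum_{j=1}^kA^k\cdots A^{j+1}\,(\widehat A^j-A^j)\,\widehat A^{j-1}\cdots\widehat A^1 .
\]
By independence and the bound $\|\widehat A^i\|_{L^2}\le b(1+\varepsilon_{t_i})$, term $j$ has $L^2$ norm at most $b^L\varepsilon_{t_j}\prod_{1\le s<t_j}(1+\varepsilon_s)$. Sum over $j$ and over the $2^{L-1}$ paths.
\end{proof}

\subsection{Finite-state space}

The following hypotheses are Assumptions B.3, B.4 and B.8 of JMHP, except that JMHP require $\beta>N$.

\begin{Assumption}[Model regularity]\label{ass:model}
There is $\ell\in L^1(\nu_A)$ such that the following holds for all $t,x,x'$ and almost every $a$.
\begin{enumerate}[label=(\arabic*),nosep]
\item $P_t(x'\mid x,m,a)$, $r_t(x,m,a)$ and $g(x,m)$ are $C^1$ in $m\in\Zc_N$. One constant bounds these functions, their first derivatives, and the Lipschitz constants in $m$ of those derivatives.
\item $p_t^\theta(a\mid x,m)$ is $C^1$ in $(\theta,m)\in\Theta^\circ\times\Zc_N$. The number $\ell(a)$ bounds this function, its first derivatives, and the Lipschitz constants in $m$ of those derivatives.
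\end{enumerate}
\end{Assumption}

\begin{Assumption}[Randomizer and scores]\label{ass:scores}\leavevmode
\begin{enumerate}[label=(\arabic*),nosep]
\item The density $\rho$ is positive and $C^1$, and $\rho(u)+\|\nabla\rho(u)\|_1\le Ce^{-\beta\|u\|_1}$ for some $\beta>1$.
\item $H(Q_1)$ has a finite second moment. The second moment of $\nabla_\theta\log p_t^\theta(\cdot\mid x,m)$ under $\pi_t^\theta(\cdot\mid x,m)$ is bounded uniformly in $t,\theta,x,m$.
\end{enumerate}
\end{Assumption}

\subsubsection{Integration by parts}

\begin{Lemma}[Stein identity]\label{lem:stein}
Under Assumption~\ref{ass:scores}(1), let $h$ be bounded and $C^1$ on the interior of $\Zc_N$, with bounded gradient. Then $\E[h(Q_1)H(Q_1)]=-\E[\nabla h(Q_1)]$.
\end{Lemma}

\begin{proof}
Regard $q=\varphi(u)$ as a function of $u$, so that $\partial_{u_j}q_i=q_i(\delta_{ij}-q_j)$ for $i\le N$ and $j<N$. Fix $k<N$ and consider the vector field $v=e_k/q_k+\mathbf 1/q_N$ on $\R^{N-1}$. Since $\sum_{j<N}q_j=1-q_N$,
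\[
v\cdot\nabla_uq_i=(\delta_{ik}-q_i)+q_i=\delta_{ik}\quad(i<N),\qquad
\dv v=\Big(1-\frac1{q_k}\Big)+\Big(\frac1{q_N}-1\Big).
\]
By~\eqref{eq:H}, the second formula gives $\dv(\rho v)=\rho H_k(q)$. With the first, we obtain
\[
\dv\big(h(q)\,\rho\,v\big)=\big(\partial_kh(q)+h(q)H_k(q)\big)\rho .
\]
It remains to check that the left side has integral zero. With $u_N=0$, we have $1/q_i=\sum_{j\le N}e^{u_j-u_i}\le Ne^{\|u\|_1}$ and $|\partial_{u_j}(1/q_i)|\le1/q_i$. Hence the field $h(q)\rho v$ and its first derivatives are $O(e^{-(\beta-1)\|u\|_1})$. The $j$-th term of the divergence is therefore integrable, and its integral in $u_j$ vanishes.
\end{proof}

\subsubsection{Entrywise errors}

\begin{proof}[Proof of Proposition~\ref{prop:entries}]
\emph{Regularity.} With $\tau=\min(t,T)$ and $z_0=\mu_0$,
\begin{equation}\label{eq:integral}
f_t(\theta,z)=\sum_{x_0,\dots,x_\tau}\int_{\mathcal A^\tau}Y_t\,\mu_0(x_0)\prod_{s=0}^{\tau-1}p_s^\theta(a_s\mid x_s,z_s)\,P_s(x_{s+1}\mid x_s,z_s,a_s)\ \nu_A^{\otimes\tau}(\dd a),
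\end{equation}
where $Y_t$ is evaluated on the trajectory $(x,a)$ and the flow $z$. By Assumption~\ref{ass:model} and the product rule, the integrand and its first derivatives in $(\theta,z)$ are bounded and Lipschitz in $z$, with the integrable constant $C\prod_s\ell(a_s)$. So $f_t$ is $C^1$, and its first derivatives are bounded and Lipschitz in $z$, uniformly in $\theta$. In particular $\|A_{ts}\|\le C$. Differentiating~\eqref{eq:flow} gives the system~\eqref{eq:triangular}, with $D_t=\partial_\theta z_t^\theta$ for $t\le T$ and $D_{T+1}=\nabla J(\theta)^\top$. Thus $\nabla J(\theta)^\top=\Path(A)$.

\emph{Means.} Let $Z=(1-\kappa_t)c+\kappa_tQ$. Given $Q$, the mean of $Y_t$ is $f_t(\theta,Z)$. The mean of $Y_tS_t^\top$ is $\partial_0f_t(\theta,Z)$, because only the policy densities in~\eqref{eq:integral} depend on $\theta$. Apply Lemma~\ref{lem:stein} to each component of $f_t(\theta,Z)$ as a function of $Q_s$, with the other randomizers fixed. It gives $\E[f_t(\theta,Z)H(Q_s)^\top]=-\kappa_t\E\,\partial_sf_t(\theta,Z)$. Hence
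\begin{equation}\label{eq:means}
\E_c\widehat A_{t0}=\E\,\partial_0f_t(\theta,Z),\qquad
\E_c\widehat A_{ts}=(1-\kappa_t)\,\E\,\partial_sf_t(\theta,Z)\quad(s\ge1).
\end{equation}
Since $\|Z-z^\theta\|\le\|c-z^\theta\|+C\kappa_t$, the first bound in~\eqref{eq:entries} follows.

\emph{Variances.} The variable $Y_t$ is bounded. By Assumption~\ref{ass:scores}(2), each entry~\eqref{eq:Ahat} is thus an average of $n_t$ i.i.d.\ terms with second moment at most $C/\kappa_t^2$.
\end{proof}

\subsubsection{Bias and mean-square error}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Condition on $\widehat z=c$, and set $\delta=\|c-z^\theta\|\le2\sqrt T$. By Lemma~\ref{lem:path}, $\E_c\widehat G^\top=\Path(\E_c\widehat A)$. Apply the same lemma to the deterministic array $\E_c\widehat A$, with the bounded errors $\varepsilon_t=C(\kappa_t+\delta)$ from~\eqref{eq:entries}. This gives
\[
\|\E_c\widehat G-\nabla J(\theta)\|\le C(\lambda+\eta+\delta).
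\]
Next apply it to $\widehat A$, with $\varepsilon_t=C\big(\kappa_t+\delta+1/(\kappa_t\sqrt{n_t})\big)$. If $n\eta^2\ge1$, then $\varepsilon_1,\dots,\varepsilon_T$ are bounded, so
\[
\big(\E_c\|\widehat G-\nabla J(\theta)\|^2\big)^{1/2}\le C\Big(\lambda+\eta+\delta+\frac1{\lambda\sqrt B}+\frac1{\eta\sqrt n}\Big).
\]

Both claims follow by averaging over $c$, once we know that $\|\widehat z-z^\theta\|_{L^2}\le C/\sqrt M$. The map
\[
\Phi_t(m)=\sum_xm(x)\int_{\mathcal A}P_t(\cdot\mid x,m,a)\,p_t^\theta(a\mid x,m)\,\nu_A(\dd a)
\]
is Lipschitz uniformly in $\theta$ by Assumption~\ref{ass:model}, and $z_{t+1}^\theta=\Phi_t(z_t^\theta)$ with $z_0^\theta=\mu_0$. Given the particles at time $t$, the vector $\widehat z_{t+1}$ has mean $\Phi_t(\widehat z_t)$ and is an average of $M$ independent vectors of norm at most one. Therefore
\[
\|\widehat z_{t+1}-z_{t+1}^\theta\|_{L^2}\le M^{-1/2}+C\|\widehat z_t-z_t^\theta\|_{L^2}.
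\]
The initial empirical law satisfies $\|\widehat z_0-\mu_0\|_{L^2}\le M^{-1/2}$, and iterating $T$ times finishes the proof.
\end{proof}

\subsubsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:representation}]
We have $J^\lambda(\theta)=\E f_{T+1}(\theta,(1-\lambda)z^\theta+\lambda Q)$. Since $f_{T+1}$ has bounded derivatives, $|J^\lambda-J|\le C\lambda$, and we may differentiate under the expectation. By~\eqref{eq:means} with $c=z^\theta$,
\[
\nabla J^\lambda(\theta)^\top=\E_c\widehat A_{T+1,0}+\sum_{s=1}^T(\E_c\widehat A_{T+1,s})D_s^\theta .
\]
This is the stated representation. It is also the path sum of $A$ with the last row replaced by that of $\E_c\widehat A$. By~\eqref{eq:entries} and Lemma~\ref{lem:path}, it is within $C\lambda$ of $\Path(A)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
We still have $\widehat G^\top=\Path(\widehat A)$, and each entry has the same conditional law as before. Let $p=2T+2$. The inequality of \citet{mz} implies that the average of $k$ i.i.d.\ centered real variables $\zeta_i$ has $L^p$ norm at most $C_pk^{-1/2}\|\zeta_1\|_{L^p}$. Hence the errors $\varepsilon_t$ used for~\eqref{eq:mse} also bound $\widehat A_{ts}-A_{ts}$ in conditional $L^p$ norm, up to a constant. Each product in the proof of Lemma~\ref{lem:path} has at most $T+1$ random factors, so H\"older's inequality can replace independence in the $L^2$ bound. The rest of the proof of~\eqref{eq:mse} is unchanged.
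\end{proof}

\subsection{Continuous-state space}

Each condition below is part of Assumptions B.13 and B.18 of JMHP, which are hypotheses of their Theorem~3.13. In particular, the score identities in (4) are assumed there as well.

\begin{Assumption}[Continuous-state regularity]\label{ass:continuous}
There are $\lambda_0\in(0,1)$, $\eta_0>0$, $r\ge0$ and a compact set $\Cc\subset\widetilde\Zc_K$ with the following properties.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item The map $\theta\mapsto z^\theta$ is $C^3$, with bounded third derivatives, on an open set containing all $\theta\pm\eta e_i$ with $\theta\in\Theta$ and $0\le\eta\le\eta_0$. At these parameters the exact and fitted flows lie in $\Cc^T$, and a fit from $k$ particles has $L^2$ error at most $Ca_k$.
\item $F_K$ is $C^1$ on $\Theta^\circ\times\widetilde\Zc_K^T$, and its gradient in $(\theta,z)$ satisfies
\begin{align*}
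\|\nabla F_K(\theta,z)\|&\le C(1+\|z\|)^r,\\
\|\nabla F_K(\theta,z)-\nabla F_K(\theta,z')\|&\le C(1+\|z\|+\|z'\|)^r\|z-z'\|.
\end{align*}
\item The law of the randomizers does not depend on $\theta$ or $\lambda$. Almost surely, $(1-\lambda)I+\lambda\Xi_{j,t}$ is positive definite for $0<\lambda\le\lambda_0$. The variable $W=1+\sum_{j,t}(\|\xi_{j,t}\|+\|\Xi_{j,t}\|^2)$ satisfies $\E W^{r+1}<\infty$.
\item For $c\in\Cc^T$ and $0<\lambda\le\lambda_0$, a rollout along $Z(c)$ satisfies
\[
\E[\Rc S_T]=\nabla_\theta\E F_K(\theta,Z(c)),\qquad \E[\Rc S^\lambda]=\nabla_c\E F_K(\theta,Z(c)),
\]
together with $\|\Rc S_T\|_{L^2}\le C$ and $\|\Rc S^\lambda\|_{L^2}\le C/\lambda$, uniformly in $c$.
\end{enumerate}
\end{Assumption}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Take $L=2$, so that $\Path(A)=A_{20}+A_{21}A_{10}$, and set
\begin{align*}
A_{10}&=\partial_\theta z^\theta,& A_{20}&=\partial_\theta F_K(\theta,z^\theta),& A_{21}&=\partial_zF_K(\theta,z^\theta),\\
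\widehat A_{10}&=\widehat D,& \widehat A_{20}&=\langle\Rc S_T\rangle^\top,& \widehat A_{21}&=\langle\Rc S^\lambda\rangle^\top,
\end{align*}
where the derivatives of $F_K$ are partial. The entries of $A$ are bounded by compactness. We have $\nabla J_K(\theta)^\top=\Path(A)$ and $\widehat G^\top=\Path(\widehat A)$.

\emph{First row.} Set $\delta=\|\widehat z-z^\theta\|$ and $\varepsilon_1=\|\widehat D-A_{10}\|$. By~(1) and Taylor's formula, the centered difference of the exact flow has error at most $C\eta^2$. Fitting its endpoints adds at most $Ca_{n_0}/\eta$ in $L^2$. Thus
\begin{equation}\label{eq:offline}
\|\delta\|_{L^2}\le Ca_M,\qquad \|\varepsilon_1\|_{L^2}\le C\big(\eta^2+a_{n_0}/\eta\big)\le C.
\end{equation}

\emph{Second row.} Write $Z(c)=c+\lambda V(c)$. The time-$t$ blocks of $V(c)$ are
\[
Q_t-p,\qquad \xi_t-m,\qquad \Sigma_j^{1/2}\big(2(\Xi_{j,t}-I)+\lambda(\Xi_{j,t}-I)^2\big)\Sigma_j^{1/2}.
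\]
The square root is smooth on positive-definite matrices, so $\|V\|+\|\partial_cV\|\le CW$ on a compact neighborhood of $\Cc^T$ in $\widetilde\Zc_K^T$. The gradient of $F_K(\theta,Z(c))$ in $(\theta,c)$ equals
\[
\nabla F_K(\theta,c+\lambda V)+\lambda\big(0,\ (\partial_cV)^\top\nabla_zF_K(\theta,c+\lambda V)\big).
\]
By~(2), it is within $C\lambda W^{r+1}$ of $\nabla F_K(\theta,c)$, which is within $C\|c-z^\theta\|$ of $\nabla F_K(\theta,z^\theta)$. By~(3), this bound is integrable, so we may differentiate under the expectations in~(4). Given the offline stage, $\widehat A_{20}$ and $\widehat A_{21}$ therefore have bias at most $C(\lambda+\delta)$. By the moment bounds in~(4), their variance is at most $C/(B\lambda^2)$.

\emph{Conclusion.} Condition on the offline stage, which makes the first row deterministic. Apply Lemma~\ref{lem:path} to the conditional mean of $\widehat A$ and then to $\widehat A$. Since $\lambda+\delta$ is bounded, the conditional bias and the conditional root-mean-square error of $\widehat G$ are at most
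\[
C(\varepsilon_1+\lambda+\delta)\qquad\text{and}\qquad
C\Big(\varepsilon_1+\lambda+\delta+\frac{1+\varepsilon_1}{\lambda\sqrt B}\Big),
\]
respectively. Take $L^2$ norms over the offline stage and use~\eqref{eq:offline}.
\end{proof}

\end{document}
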